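# Discretized Policies for POMDP with Average Cost Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Bertsekas (2004) approximate an average cost POMDP by a finite-state MDP on a grid of beliefs. They prove that the resulting lower bound converges when the optimal average cost is constant and the differential cost is continuous. We show that under the same assumptions the cost of the resulting policy need not converge to the optimum, even if the policy is Blackwell optimal for the finite-state MDP. Rapid mixing does not prevent this: for a six-state POMDP with positive transition probabilities, the policy is the worst possible on an infinite sequence of regular grids. Nor does a good choice of grid: for a seven-state POMDP and a fixed initial state, every grid and every interpolation rule gives a loss of at least $1/3$. For POMDPs with uniformly Lipschitz discounted costs, we show that a vanishing discount restores convergence for all models and grids exactly when the effective horizon grows more slowly than the inverse mesh. Finally, when the optimal cost is not assumed constant, we show that approximating it is undecidable even if at most three states share each observation.

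## 1 INTRODUCTION

We study partially observable Markov decision processes (POMDP) with finitely many states, observations and controls, under the average cost criterion. The method of (Yu and Bertsekas, 2004) replaces a belief by a random nearby grid point with the same mean. This gives a finite-state MDP, the *modified MDP*, whose controller has slightly more information than the real one. Its optimal cost is a lower bound for the POMDP, and its optimal policy is used to control the POMDP.

For discounted problems, that paper proves that both the bound and the cost of the policy converge to the optimum as the grid is refined. For average cost problems it proves convergence of the bound only, assuming a constant optimal cost and a continuous differential cost. The authors point out that an arbitrary optimal policy of the modified MDP may be a poor choice, and they propose $n$-discount optimal and Blackwell optimal policies instead. Two questions remain. Do these policies become optimal? And what can be done when the optimal cost is not constant?

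Earlier work makes a positive answer to the first question plausible. Policies from quantized models are asymptotically optimal under minorization conditions (Saldi, Yüksel, and Linder, 2017; Kara and Yüksel, 2023). For a POMDP, however, those conditions concern the belief process, and they do not follow from positivity of the hidden transitions. When the filter contracts, near-optimal policies can be obtained through a discounted problem (Demirci, Kara, and Yüksel, 2023). Near-optimal finite-state controllers also exist (Yu and Bertsekas, 2008; Chatterjee, Saona, and Ziliotto, 2022). The coarsest grid gives the QMDP rule, which is known to fail by counting on information that never arrives (Littman, Cassandra, and Kaelbling, 1995), but on a fine grid there is very little such information per stage.

We show that the answer is negative, in two complementary ways.

- **Regular grids.** The policy can be the worst possible although all transition probabilities are positive and the next state is almost independent of the present one (Theorem 1). This happens for an arithmetic progression of grid resolutions.
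- **All grids.** There is one POMDP with equicontinuous discounted costs on which every scheme fails from a fixed initial state (Theorem 2). One-step lookahead fails too, and the upper bound of Yu and Bertsekas does not converge. The example survives small changes in its nonzero costs and probabilities.

In both examples the modified MDP has a small fictitious profit per stage. An average cost controller will pay any finite price to reach that profit, and in the real system it keeps paying forever. A discount factor $\alpha$ limits the price. For uniformly Lipschitz discounted costs and $\alpha\to1$, convergence is guaranteed on grids of mesh $\epsilon$ if and only if $\epsilon/(1-\alpha)\to0$ (Theorem 3). Sufficiency is a standard estimate, and necessity is the new part. Blackwell optimality takes the limits in the opposite order.

On the second question, approximation of the optimal cost is undecidable in general (Madani, Hanks, and Condon, 2003). It is decidable under Doeblin or revealing conditions (Chatterjee, Lurie, Saona, and Ziliotto, 2026; Asadi, Chatterjee, and Lurie, 2026). The standard reductions hide the whole state of a probabilistic automaton, and the smallest automata with an undecidable threshold problem in (Rote, 2024) have six or seven states. We prove undecidability with three states per observation, the total number of states being unrestricted (Theorem 4). The beliefs then lie in finitely many triangles, which are easy to discretize.

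Section 2 fixes the notation. Section 3 treats policies when the optimal cost is constant, and Section 4 treats the nonconstant case.

## 2 DISCRETIZED APPROXIMATIONS

Let $X$ be the set of beliefs, written as row vectors, and let $e_s$ be the belief concentrated on state $s$. All norms of beliefs are $\ell_1$ norms. Let $g_u$ be the cost vector of control $u$, and let $Q_{u,z}(s,s')$ be the probability of moving from $s$ to $s'$ and observing $z$. Put $p(z|x,u)=\|xQ_{u,z}\|$ and $\phi_u(x,z)=xQ_{u,z}/p(z|x,u)$, and define

$$(T_uJ)(x)=x\cdot g_u+\alpha\sum_z p(z|x,u)J(\phi_u(x,z)),\qquad TJ=\min_uT_uJ .$$

We take $\alpha=1$ in statements about average cost. The optimal discounted cost is $J_\alpha^*$. The optimal average cost $J^*$ is the same whether it is defined by liminf or by limsup (Rosenberg, Solan, and Vieille, 2002). Our bounds on the average cost of a policy hold for both definitions.

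The hypothesis of the convergence theorem in (Yu and Bertsekas, 2004, Theorem 3) is that

$$\lambda^*+h^*=Th^*\quad\text{for a constant }\lambda^*\text{ and a continuous function }h^*. \tag{1}$$

It implies $J^*\equiv\lambda^*$.

### 2.1 MODIFIED MDPS

A *scheme* represents each belief $x$ as the mean of a random point of a fixed finite grid. We call this *splitting* $x$. The *mesh* is the supremum of the distances between a belief and the points it splits into. A scheme defines two modified MDPs:

- Type $D_1$ updates the belief by $\phi_u$ and then splits it (Zhou and Hansen, 2001).
- Type $D_2$ splits the belief after the control is chosen, and then updates it (Yu and Bertsekas, 2004).

Both are instances of the following notion.

**Definition 1 (Finite Relaxation)** *A finite relaxation consists of a finite set $C\subset X$ and probabilities $\tilde p(z,y|x,u)$, for $x\in X$ and $y\in C$, such that*

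$$\sum_{y\in C}\tilde p(z,y|x,u)\,y=xQ_{u,z}\qquad\text{for all }x,u,z. \tag{2}$$

*Its modified MDP has cost $x\cdot g_u$ per stage and moves from $x$ to $y$ with probability $\sum_z\tilde p(z,y|x,u)$.*

The *regular grid of resolution $N$* consists of the beliefs whose coordinates are multiples of $1/N$. We use it with the Freudenthal interpolation of (Lovejoy, 1991), which can be described as follows. Draw one uniform variable $U\in[0,1)$, and replace every partial sum $S_i=x(1)+\dots+x(i)$ by

$$\lfloor NS_i+U\rfloor/N. \tag{3}$$

With $n$ states, the mesh is at most $2(n-1)/N$.

### 2.2 POLICIES

Write $\tilde{\mathrm E}_{x,u}$ for expectation over the next belief in the modified MDP. By finite-state theory, the equations

$$\tilde J(x)=\min_u\tilde{\mathrm E}_{x,u}\{\tilde J\},\qquad \tilde J(x)+\tilde h(x)=\min_{u\in U(x)}\big[x\cdot g_u+\tilde{\mathrm E}_{x,u}\{\tilde h\}\big] \tag{4}$$

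have a bounded solution, where $U(x)$ is the set of minimizers in the first equation. The function $\tilde J$ is the optimal average cost of the modified MDP.

A stationary policy is a map from beliefs to controls. In the POMDP it is applied to the true belief. We consider three kinds.

- A *discretized policy* attains both minima in (4) for some bounded solution. The algorithm of Yu and Bertsekas returns such a policy for every order of discount optimality, including the Blackwell case.
- A *lookahead policy* attains the minimum in $T\tilde h$.
- An *$\alpha$-discretized policy* attains the minimum in the $\alpha$-discounted Bellman equation of the modified MDP.

## 3 CONSTANT AVERAGE COST CASE

### 3.1 REGULAR GRIDS

**Theorem 1** *For each integer $m\ge1$ and each $c\in(0,1]$, there is a POMDP with $4m+2$ states, three controls, one observation and costs in $[-1,1]$ that has the following properties.*

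*(a) All transition probabilities are positive, and any two rows of a transition matrix are within $1/(2m)$ in total variation. Every $J_\alpha^*$ is $2$-Lipschitz, and (1) holds with $\lambda^*=0$. No policy has average cost above $c$.*

*(b) Let $N$ be an odd multiple of $6m$, and use the regular grid of resolution $N$. From every initial belief, every discretized policy has average cost $c$ for type $D_1$, and at least $c/2$ for type $D_2$.*

*(c) The conclusion of (b) also holds for every $\alpha$-discretized policy, provided that $c<\alpha^2/(N(1-\alpha))$.*

The true belief in this example forgets its past in two steps, while the rounding errors reproduce themselves forever. We use the fact that the errors in (3) can add up along an alternating pattern. The same effect is known for systematic resampling in particle filters (Douc, Cappé, and Moulines, 2005).

**Proof:** *The model.* List the states as a block $B_1$ of $2m$ states, a state $p$, a block $B_2$ of $2m$ states, and a state $q$. Let $\sigma=(1,-1,1,-1,\dots)$ alternate over the whole list, so that $\sigma(p)=1$ and $\sigma(q)=-1$. With $\theta=1-1/(2m)$, define two beliefs $\bar x,\hat x$ and three vectors $f,\tau,\chi$ by their coordinates:

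| | on $B_1$ | at $p$ | on $B_2$ | at $q$ |
|---|---|---|---|---|
| $12m\,\bar x$ | $1$ | $4m$ | $1$ | $4m$ |
| $12m\,\hat x$ | $3$ | $4m-1$ | $1$ | $1$ |
| $f$ | $\sigma$ | $0$ | $\sigma$ | $0$ |
| $\tau$ | $\sigma$ | $0$ | $-\sigma$ | $0$ |
| $\chi$ | $-\theta$ | $1$ | $\theta$ | $-1$ |

Since $\sigma$ sums to zero on each block, both $\bar x$ and $\hat x$ lie in

$$Z=\{x\in X: x\cdot f=x\cdot\chi=0\}.$$

We also have

$$\tau\cdot f=\tau\cdot\chi=0,\qquad \sigma\cdot f=4m,\qquad\sigma\cdot\chi=2. \tag{5}$$

The control *stir* costs $c$ and draws the next state from $\hat x$. The two *bets* have cost vectors $\chi$ and $-\chi$. They share the transition matrix $P$ given by

$$xP=\bar x+\frac{x\cdot f}{4m}\,(e_p-e_q),\qquad x\in X .$$

*Part (a).* The rows of $P$ differ only at $p$ and $q$, where their entries lie within $1/(4m)$ of $1/3$. This gives positivity and the total variation bound.

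After one step the belief satisfies $x\cdot f=0$. From time 2 on it is therefore $\bar x$ after a bet and $\hat x$ after a stir. At these beliefs a bet costs $0$ and a stir costs $c$, so all average costs lie in $[0,c]$.

It follows that $J_\alpha^*$ is the optimal two-stage cost. This is a minimum of linear functions with coefficients in $[-2,2]$, and so it is $2$-Lipschitz. For $\alpha=1$ the two-stage cost solves (1) with $\lambda^*=0$.

*A profit in the modified MDP.* By the choice of $N$, the number $N/(12m)$ belongs to $\mathbb Z+\frac12$. Call $x$ *half-integral* if all coordinates of $Nx$ belong to $\mathbb Z+\frac12$. Rule (3) leaves the integers among the $NS_i$ unchanged, and rounds those in $\mathbb Z+\frac12$ all in the same direction. Consequently:

- $\bar x$ splits into $\bar x\pm\tau/(2N)$, and both points lie in $Z$;
- a half-integral $x$ splits into $x\pm\sigma/(2N)$, with equal probabilities.

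Let $x^\pm=\bar x\pm(e_p-e_q)/(2N)$. The beliefs $\hat x$, $x^+$ and $x^-$ are half-integral and orthogonal to $f$. For each of them, (5) gives

$$\big(x\pm\sigma/(2N)\big)P=x^\pm .$$

Suppose that the controller of the modified MDP stirs once, and afterwards always takes the cheaper bet. Its cost at time 1 is at most $0$. At every time $t\ge2$ its belief is one of $x^\pm$ for type $D_2$, and a split of one of them for type $D_1$. Since $|x^\pm\cdot\chi|=1/N$, Jensen's inequality bounds the expected cost at these times by $-1/N$. Thus the optimal average and discounted costs of the modified MDP satisfy

$$\tilde J\le-\frac1N,\qquad \tilde J_\alpha\le c-\frac{\alpha^2}{N(1-\alpha)}. \tag{6}$$

*Parts (b) and (c).* For type $D_1$, all beliefs in $Z$ have the same costs and the same transition laws. Hence $\tilde J$, $\tilde h$ and $\tilde J_\alpha$ are constant on $Z$. A bet made in $Z$ costs $0$ and leads back to $Z$.

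If a bet attained both minima in (4) at a point of $Z$, we would have $\tilde J+\tilde h=\tilde h$ there, contrary to (6). If it attained the discounted minimum, we would have $\tilde J_\alpha=\alpha\tilde J_\alpha$, contrary to (6) under the hypothesis of (c). So the policy stirs everywhere on $Z$. The true belief is in $Z$ from time 2 on, and the average cost is $c$.

For type $D_2$, a bet at $\bar x$ costs $0$ and leads back to $\bar x$. The same argument shows that the policy stirs at $\bar x$. From time 2 on it therefore never bets twice in succession, and its average cost is at least $c/2$. $\square$

### 3.2 ARBITRARY GRIDS

Theorem 1 depends on arithmetic relations between the model and the grid. The next example uses only the finiteness of the grid.

**Theorem 2** *There is a POMDP with seven states, eight controls, two observations and costs in $[-1,1]$, and a state $o$, with the following properties.*

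*(a) The functions $J_\alpha^*$, $0\le\alpha<1$, are equicontinuous, and (1) holds with $\lambda^*=0$. A constant control is average cost optimal.*

*(b) For every finite relaxation, every stationary average cost optimal policy of the modified MDP has average cost at least $1/3$ from $e_o$ in the POMDP. The same is true of every lookahead policy.*

*(c) For every finite relaxation, the upper bound*

$$\max_{y\in C}\tilde J(y)+\sup_{x\in X}\big[(T\tilde h)(x)-\tilde J(x)-\tilde h(x)\big]$$

*of (Yu and Bertsekas, 2004, Theorem 2) is at least $1/3$.*

*Properties (a)–(c) persist under sufficiently small changes in the nonzero costs and probabilities.*

By (a), the lower bounds of types $D_1$ and $D_2$ do converge in this example. The proof rests on a lemma: if the real controller can make one state less and less likely relative to another, then the modified controller can rule it out completely.

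**Lemma 1** *Let $A$ be a set of states, let $i,j\in A$, and let $a>b\ge0$. Suppose that $u$ and $z$ are such that, for every belief $x$ supported on $A$, the vector $x'=xQ_{u,z}$ is supported on $A$ and satisfies*

$$x'(i)=a\,x(i),\qquad x'(j)=b\,x(j).$$

*Consider any finite relaxation and any belief $x$ supported on $A$ with $x(i)>0$. Then repeated use of $u$ leads from $x$, with positive probability, to a belief $y$ supported on $A\setminus\{j\}$ with $y(i)>0$.*

**Proof:** Consider the points of $C$ that can be reached from $x$ by transitions labelled $(u,z)$. By (2) they are supported on $A$, and some of them have $y(i)>0$. Among the latter, choose $y$ to minimize $\rho=y(j)/y(i)$.

Every $(u,z)$-successor $y'$ of $y$ satisfies $y'(j)\ge\rho\,y'(i)$. Averaging by (2) gives

$$b\,y(j)\ge\rho\,a\,y(i)=a\,y(j).$$

Hence $y(j)=0$. $\square$

**Proof of Theorem 2:** *The model.* The states are $o,a_1,a_2,a_3,b_1,b_2,b_3$. The observation tells only whether the state is $o$. Put $G=\{a_2,b_1,b_2,b_3\}$ and

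$$\nu=\tfrac19(4,1,4),\qquad d^+=\tfrac1{16}(8,2,1),\qquad d^-=\tfrac1{16}(1,2,8).$$

The control *rest* costs $0$ and moves every state to $o$. In state $o$, every other control costs $1$ and leads to $a_1$. In the remaining states, these other controls act as follows.

- *Draw* costs $1$ and leads to $a_i$ with probability $\nu_i$.
- *Test$^\pm$* costs $1$. It keeps $a_i$ with probability $d_i^\pm$ and otherwise moves it to $o$. It moves each $b_i$ to $o$.
- *Deal*, *shuffle$^\pm$* and *bet* leave $a_1$ and $a_3$ fixed, at cost $1$. Their effect on $G$ is given in the table.

| Control | Transition on $G$ | Cost on $G$ |
|---|---|---|
| deal | to $b_i$ with probability $\nu_i$ | $0$ |
| shuffle$^\pm$ | $b_i$ stays with probability $d_i^\pm$ and otherwise goes to $a_2$; $a_2$ stays | $0$ |
| bet | to $a_2$ | $0,1,-1,1$ at $a_2,b_1,b_2,b_3$ |

The convex cone

$$K=\{v\in\mathbb R_+^3: 9v_2^2\le v_1v_3\}$$

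contains $\nu$ in its interior, and is preserved by coordinatewise multiplication by $d^\pm$. Every $v\in K$ satisfies $6v_2\le v_1+v_3$. Such comparisons with a geometric mean go back to the equality test of (Freivalds, 1981).

*Step 1: part (a).* We claim that, for every policy and initial belief, the expected cost at time $t$ is at least $-8^{-t}$.

Fix a history of length $t$, and let $v_i$ be the joint probability of this history and of the state $b_i$. If $v\ne0$, there are two possibilities. If the last control other than a shuffle was a deal, then $v\in K$, and no control has negative expected cost. Otherwise all $t$ controls were shuffles, and the sum of $v_2$ over such histories is at most $8^{-t}$. The only negative cost is that of a bet in $b_2$, so the claim follows.

Let $V_{\alpha,k}$ be the optimal $k$-stage cost, which is $k$-Lipschitz. Since resting is free, the claim gives

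$$V_{\alpha,k}-\sum_{t\ge k}8^{-t}\le V_{\alpha,l}\le V_{\alpha,k}\qquad(l\ge k,\ 0\le\alpha\le1).$$

So $V_{\alpha,k}$ converges as $k\to\infty$, uniformly in the belief and in $\alpha$, and the limits are equicontinuous. The limit for $\alpha=1$ solves (1) with $\lambda^*=0$. Resting forever is average cost optimal.

*Step 2: the cost of not resting at $o$.* Start from $e_o$. Every subsequent true belief is either $e_o$, or has $x(o)=0$ and

$$\big(x(a_1),\,x(G),\,x(a_3)\big)\in K. \tag{7}$$

Indeed, (7) holds at $e_{a_1}$ and after a draw. A test that does not lead to $o$ preserves it, and deals, shuffles and bets leave the three numbers unchanged.

By (7) we have $x(G)\le1/7$, so every control other than rest has expected cost at least $5/7$. A stationary policy that does not rest at $e_o$ never rests twice in succession. Its average cost from $e_o$ is therefore at least $5/14>1/3$.

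*Step 3: every finite relaxation has $\tilde J(e_o)<0$.* By (2), a vertex of $X$ cannot be split. Thus the modified MDP can move from $e_o$ to $e_{a_1}$. A draw then leads with positive probability to a belief supported on $\{a_1,a_2,a_3\}$ with positive mass at $a_2$.

Apply Lemma 1 with $i=a_2$, first with test$^+$ to remove $a_3$, and then with test$^-$ to remove $a_1$. This gives a path of positive probability from $e_o$ to $e_{a_2}$. By resting and trying again after each deviation from the path, the controller reaches $e_{a_2}$ almost surely.

Let $C_G$ be the set of points of $C$ supported on $G$. It contains $e_{a_2}$, and it is closed under deals, shuffles and bets. From any of its points, a deal can lead to positive mass at $b_2$. Apply Lemma 1 with $i=b_2$, first with shuffle$^+$ to remove $b_3$, and then with shuffle$^-$ to remove $b_1$. At the resulting belief a bet has negative cost.

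On $C_G$, let the controller bet whenever the cost of doing so is negative, and otherwise choose uniformly among deal and the two shuffles. This defines a finite Markov chain with nonpositive costs, in which a state of negative cost is accessible from every state. Its average cost is negative. Hence $\tilde J(e_o)<0$.

*Step 4: parts (b) and (c).* A stationary policy that rests at $e_o$ has modified average cost $0$ from there. By Step 3 it is not optimal for the modified MDP.

For lookahead policies, note that the true and modified transitions at $e_o$ coincide. So (4) gives

$$(T\tilde h)(e_o)\le\tilde J(e_o)+\tilde h(e_o)<\tilde h(e_o)=(T_{\rm rest}\tilde h)(e_o).$$

These policies do not rest at $e_o$ either. Step 2 now proves (b).

Let $B$ be the bound in (c). The first equation in (4) gives $\tilde J\le\max_C\tilde J$ on $X$, so $T\tilde h-\tilde h\le B$. Summing this inequality along a lookahead policy shows that its average cost is at most $B$. Thus (b) implies (c).

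*Perturbations.* Under a sufficiently small perturbation, the rows that replace $\nu$ remain in $K$, and so do their mixtures. The vectors that replace $d^\pm$ still satisfy $(d_2^\pm)^2<d_1^\pm d_3^\pm$, $d_2^+>d_3^+$ and $d_2^->d_1^-$. A bet still has nonnegative cost on $K$, and negative cost at $b_2$. Steps 1–4 therefore apply, with $7^{-t}$ in place of $8^{-t}$ and with the other constants changed by arbitrarily little. $\square$

### 3.3 ANALYSIS OF THE DISCOUNT FACTOR

Call a POMDP *$L$-Lipschitz* if $J_\alpha^*$ is $L$-Lipschitz for every $\alpha<1$.

**Theorem 3** *(a) In an $L$-Lipschitz POMDP, consider a scheme of mesh at most $\epsilon$ and a modified MDP of type $D_1$ or $D_2$. From every initial belief, the average cost of an $\alpha$-discretized policy exceeds the optimum by at most*

$$2L(1-\alpha)+\frac{3L\epsilon}{1-\alpha}. \tag{8}$$

*(b) Let $\epsilon_k\to0$ and $\alpha_k\to1$. The following statements are equivalent:*

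1. *$\epsilon_k/(1-\alpha_k)\to0$.*
2. *For every $L$, every $L$-Lipschitz POMDP, and all schemes of mesh at most $\epsilon_k$, the average costs of $\alpha_k$-discretized policies of either type converge to the optimum.*

**Proof:** (a) Write $J=J_\alpha^*$ and $\kappa=3L\epsilon$, and let $\widetilde T_u$ be the counterpart of $T_u$ in the modified MDP. We first check that

$$|T_uJ-\widetilde T_uJ|\le\kappa .$$

For type $D_1$ this is immediate. For type $D_2$, note that $\max J-\min J\le2L$, so for this purpose we may subtract a constant and assume $|J|\le L$. The extension $v\mapsto\|v\|J(v/\|v\|)$ to nonnegative vectors is then $3L$-Lipschitz. Since $\sum_z\|(x-y)Q_{u,z}\|\le\|x-y\|$, the inequality follows.

Contraction and the lower bound property now give $0\le J-\tilde J_\alpha\le\kappa/(1-\alpha)$. If an $\alpha$-discretized policy uses $u$ at $x$, then

$$(T_uJ)(x)\le(\widetilde T_u\tilde J_\alpha)(x)+\frac{\alpha\kappa}{1-\alpha}+\kappa\le J(x)+\frac\kappa{1-\alpha}.$$

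With $\mathrm E_{x,u}$ denoting expectation over the next true belief, this implies

$$x\cdot g_u+\mathrm E_{x,u}\{J\}-J(x)\le(1-\alpha)\max J+\frac\kappa{1-\alpha}.$$

For an arbitrary control, the left side is at least $(1-\alpha)\min J$. Summing over time, we obtain an upper bound on the average cost of this policy and a lower bound on that of every policy. The two bounds differ by at most (8).

(b) Statement 1 implies statement 2 by part (a). Conversely, suppose that $\epsilon_k/(1-\alpha_k)\ge a>0$ along a subsequence. Take the POMDP of Theorem 1 with $m=1$ and $c=\min\{1,a/12\}$. Let $N_k$ be the least odd multiple of $6$ with $10/N_k\le\epsilon_k$. The regular grid of resolution $N_k$ has mesh at most $\epsilon_k$.

For large $k$ in the subsequence we have $N_k\le11/\epsilon_k$, and so

$$\frac{\alpha_k^2}{N_k(1-\alpha_k)}\ge\frac{\alpha_k^2\,a}{11}>c .$$

By Theorem 1(c), the policies lose at least $c/2$. $\square$

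## 4 NONCONSTANT AVERAGE COST CASE

### 4.1 A GAP FOR EVERY GRID

When $J^*$ is not constant, Lemma 1 defeats the lower bound itself. In the model of Theorem 2, keep the states $o,a_1,a_2,a_3$ and the controls rest, draw and test$^\pm$. Add a control that leaves every state fixed. Let the cost be $0$ in $a_2$ and $1$ elsewhere.

By (7), $J^*(e_o)\ge6/7$. By Step 3 of that proof, every finite relaxation can reach $e_{a_2}$ almost surely, so $\tilde J(e_o)=0$.

In this example at most three states share an observation. We next show that no other algorithm can handle all POMDPs of this kind.

### 4.2 UNDECIDABILITY

**Theorem 4** *Fix a rational $\eta\in(0,1)$. Consider POMDPs with rational probabilities and costs in $\{0,1\}$, in which the observation is a function of the state and at most three states share an observation. No algorithm, given such a POMDP and a state $s$, distinguishes $J^*(e_s)=0$ from $J^*(e_s)\ge1-\eta$.*

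We use the following result (Blondel and Canterini, 2003; Rote, 2024). A probabilistic automaton over two letters, which we name $2$ and $4$, consists of a rational initial distribution $\pi$, rational stochastic matrices $A_2,A_4$, and an accepting set $F$. It is undecidable whether some word $w=w_1\cdots w_k$ satisfies

$$\varphi(w):=\pi A_{w_1}\cdots A_{w_k}1_F>\tfrac12. \tag{9}$$

(Any other rational cutpoint can be moved to $1/2$ by adding an absorbing state.)

In our reduction the state of the automaton is observed, and the word is stored in the ratio of two hidden masses. Lemma 2 turns (9) into a small gain in a quadratic potential. We then amplify the gain by a comparison of exponential rates, an idea used for automata by (Freivalds, 1981) and (Gimbert and Oualhadj, 2010).

#### 4.2.1 The Construction

The POMDP has three observed states, *start*, *win* and *lose*, of which the last two are absorbing. It also has finitely many observed *nodes*, each containing three hidden states. The cost is $0$ in *win* and $1$ elsewhere, so the average cost is the probability of never winning.

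At a node, let $(x_1,x_2,x_3)$ be the joint probabilities of the three hidden states and of the history since the last visit to *start*. A control is specified by a list of *branches*. Each branch is a nonnegative linear map of this vector, together with a destination. Any unassigned probability goes to *start*.

We make a copy of each node for each incoming branch, so that the controller observes which branch was taken. Every node has a control *abort*, which sends everything to *start*. Controls not listed at a node act as abort.

Put $\omega=10^{-3}$, and call $\xi=x_3/x_2$ the *register*. A branch "$\xi\mapsto l\xi+d$ with weight $p$" is the map

$$(x_1,x_2,x_3)\mapsto p\,(x_1,\ x_2,\ lx_3+dx_2).$$

From *start*, the process goes to the node Load with masses $(\frac13,\frac13,\frac13)$. The nodes are as follows.

- **Load.** The control *shrink* returns to Load with $(x_1,x_2/2,x_3/4)$. The control *pay* sends $x_3$ to *lose* and $(x_1,\eta x_2,0)$ to Hub.
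- **Hub.** The control *cash* sends $x_2$ to *win* and $x_1$ to *lose*. The control *play* goes to Write with the vector unchanged.
- **Write.** One control has three branches, each of weight $\omega$. Two return to Write by $\xi\mapsto10\xi+a$, for $a=2,4$. The third goes to Guess with $\xi$ unchanged.
- **Guess.** There are two controls, $c=0,1$. For each $e\in\{0,1,2,3\}$ and each automaton state $q$, control $c$ has a branch $\xi\mapsto\xi+e$ of weight $\omega\binom3e\pi(q)$ to Read$(q,j)$, where $j=c+e\bmod2$.
- **Read$(q,j)$.** One control has, for each letter $a$ and state $q'$, a branch $\xi\mapsto(\xi+9-a)/10$ of weight $\omega A_a(q,q')$ to Read$(q',j)$. If $1_F(q)=j$, it also has a branch of weight $\omega$ to Keep, with $\xi$ unchanged.
- **Keep.** Two controls lead to Hub, with $(\Gamma_0x_1,x_2,0)$ and $(\Gamma_0x_1,x_3,0)$ respectively. The number $\Gamma_0\in(0,1)$ is defined below.

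At Write, Guess and Read, the probabilities assigned from any hidden state total at most $21\omega$. So these rules define a POMDP.

A *round* is a passage from Hub back to Hub through Write. At Hub we use the potential

$$\Psi=x_2^2/x_1 .$$

The *gain* of a strategy for one round is the sum of $\Psi$ over the histories that complete the round, divided by the initial value of $\Psi$.

#### 4.2.2 Analysis of One Round

**Lemma 2** *One can compute a rational $\Gamma_0\in(0,1)$ such that the supremum of the gain equals $1$ if no word satisfies (9), and exceeds $1$ otherwise.*

**Proof:** For a word $w$, put $[w]=\sum_iw_i10^{i-1}$. Distinct words give distinct even integers. The register starts at $0$, and for each $w$ there is exactly one history that reaches Guess with register $[w]$. If the offset $e$ is then chosen and a word $v$ is read, the register at Keep is

$$\xi_{w,v,e}=1+10^{-|v|}\big([w]-[v]+e-1\big)\ge0 .$$

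Suppose that the weights along a history multiply to $p$. The two controls at Keep then multiply $\Psi$ by $p/\Gamma_0$ and $p\,\xi_{w,v,e}^2/\Gamma_0$, and the larger factor is optimal. Write $\varphi_1=\varphi$ and $\varphi_0=1-\varphi$, with subscripts taken modulo 2, and set

$$H_c(w)=\sum_v\sum_{e=0}^3\omega^{|w|+|v|+3}\binom3e\varphi_{c+e}(v)\max\{1,\xi_{w,v,e}\}^2 .$$

The supremum of the gain is $\sum_w\max\{H_0(w),H_1(w)\}/\Gamma_0$. We define

$$\Gamma_0=\sum_wH_0(w).$$

Since $\xi_{w,v,e}\le3\cdot10^{|w|}$, these series converge, and

$$0<\Gamma_0\le72\,\omega^3\sum_k(200\omega)^k\sum_j(2\omega)^j<1 .$$

To compare the two guesses, put $s=10^{-|v|}$ and $z=[w]-[v]$, and consider the third difference

$$\sum_{e=0}^3(-1)^e\binom3e\max\{1,\,1+s(z+e-1)\}^2 .$$

If $z\le-2$, the function being differenced is constant. If $z\ge2$, it is quadratic. In both cases the sum is zero. As $z$ is even, the only remaining case is $z=0$, that is, $v=w$. The sum then equals $2s-s^2>0$. Therefore

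$$H_1(w)-H_0(w)=\omega^{2|w|+3}\big(2\cdot10^{-|w|}-100^{-|w|}\big)\big(2\varphi(w)-1\big).$$

This proves the assertion about the gain.

It remains to compute $\Gamma_0$. A *rational series* is a function of a word $p_1\cdots p_k$ of the form $\iota B_{p_1}\cdots B_{p_k}\gamma$, with rational matrices and vectors. Such functions include the indicators of regular languages. They are effectively closed under sums and pointwise products, by direct sums and Kronecker products (Berstel and Reutenauer, 2011).

Encode $(w,v)$ as a word of digit pairs, padding the shorter word at its end with zeros. The functions $[w]$, $[v]$, $10^{-|v|}$, $\omega^{|w|+|v|}$ and $\varphi(v)$ are rational series of this word. Correct padding is a regular condition, and so is $[w]+e-1\ge[v]$ for each $e$. Thus the contribution of $(w,v)$ to $\Gamma_0$ is a rational series whose representation can be computed.

With $B=\sum_pB_p$, we have $\Gamma_0=\sum_k\iota B^k\gamma$. By Abel's theorem, this is the limit of the rational function $\iota(I-\zeta B)^{-1}\gamma$ as $\zeta\uparrow1$. That limit is rational and can be computed exactly. $\square$

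#### 4.2.3 Amplification

**Proof of Theorem 4:** A *trial* begins at *start* and lasts until the next visit to *start*, *win* or *lose*. Let $W$ and $L$ be its probabilities of winning and losing. If the controller shrinks $k$ times and then pays, the payment contributes $4^{-k}/3$ to $L$. The initial potential at Hub is then

$$\Psi_0=\eta^2\,4^{-k}/3 .$$

Suppose first that no word satisfies (9). By Lemma 2 and induction on the number of rounds, the sum of $\Psi$ over all histories at which the controller cashes is at most $\Psi_0$. At each such history,

$$x_2-\eta x_1\le\frac{x_2^2}{4\eta x_1}.$$

It follows that

$$W-\eta L\le\frac{\Psi_0}{4\eta}-\eta\,\frac{4^{-k}}3\le0 .$$

A trial without payment cannot win, so $W\le\eta L$ for every deterministic trial strategy, and hence also for randomized ones. Summing over trials shows that the probability of ever winning is at most $\eta$. Thus $J^*(e_{\rm start})\ge1-\eta$.

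Now suppose that some word satisfies (9). By Lemma 2 there is a strategy for one round with finitely many completing histories $\ell$ and gain $\Lambda>1$; it aborts on leaving these histories. Let history $\ell$ multiply $(x_1,x_2)$ by $(a_\ell,b_\ell)$, where we may assume $b_\ell>0$. Then

$$\Lambda=\sum_\ell b_\ell^2/a_\ell,\qquad\sum_\ell b_\ell\le1 .$$

The inequality holds because $b_\ell$ is the probability of history $\ell$ when the round begins in hidden state 2.

Define a probability distribution by $q_\ell=b_\ell^2/(\Lambda a_\ell)$. Since $\sum_\ell q_\ell a_\ell/b_\ell\le1/\Lambda<1$, Jensen's inequality gives

$$\sum_\ell q_\ell\log(b_\ell/a_\ell)>0 .$$

Hence, if histories are drawn independently from $q$, the ratio $x_2/x_1$ tends to infinity almost surely.

Fix $R>1$, and put $D=\max_\ell b_\ell/a_\ell>1$. Let $\tau$ be the first round after which $x_2/x_1\ge R$. The initial ratio is $\eta2^{-k}$, so $\tau\ge k/\log_2D$, and the ratio at time $\tau$ is at most $RD$. Choose $n$ such that $\tau\le n$ with $q$-probability at least $1/2$. The controller cashes at time $\tau$ if $\tau\le n$, and otherwise aborts after $n$ rounds.

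After the histories $\ell_1,\dots,\ell_j$, the potential is $\Psi_0\Lambda^jq_{\ell_1}\cdots q_{\ell_j}$. At cashing we have $x_2\ge\Psi/(RD)$ and $x_1\le x_2/R$. Therefore

$$W\ge\frac{\Psi_0\,\Lambda^{k/\log_2D}}{2RD},\qquad L\le\frac WR+\frac{\Psi_0}{\eta^2}.$$

Taking first $R$ and then $k$ large makes $L/W$ arbitrarily small. The trial has bounded length, and repeating it wins with probability $W/(W+L)$. Thus $J^*(e_{\rm start})=0$.

An algorithm distinguishing the two cases would decide (9). $\square$

In particular, no algorithm produces lower bounds that converge to $J^*$ for every POMDP in this class. Running it alongside a search for a word satisfying (9) would decide that problem.

## 5 CONCLUSION

Convergence of the discretized lower bound does not justify using the policy that attains it. Under hypothesis (1), rapid mixing does not guarantee a good policy on regular grids, and for some models no grid gives one. For uniformly Lipschitz discounted costs, a vanishing discount is a general remedy exactly when $\epsilon/(1-\alpha)\to0$. Without a constant optimal cost, three states per observation already rule out a general approximation algorithm.

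Theorem 1 uses exact arithmetic relations, and Theorem 2 uses zero costs and zero transition probabilities. We do not know whether discretized policies on regular grids converge for almost every POMDP with positive transition probabilities.

## References

Asadi, A., Chatterjee, K., and Lurie, D. (2026). The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.

Berstel, J. and Reutenauer, C. (2011). *Noncommutative Rational Series with Applications*. Cambridge University Press.

Blondel, V. D. and Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36.

Chatterjee, K., Lurie, D., Saona, R., and Ziliotto, B. (2026). Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

Chatterjee, K., Saona, R., and Ziliotto, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47.

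Demirci, Y. E., Kara, A. D., and Yüksel, S. (2023). Average cost optimality of partially observed MDPs: contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

Douc, R., Cappé, O., and Moulines, E. (2005). Comparison of resampling schemes for particle filtering. *Proc. ISPA*.

Freivalds, R. (1981). Probabilistic two-way machines. *Proc. MFCS*.

Gimbert, H. and Oualhadj, Y. (2010). Probabilistic automata on finite words: decidable and undecidable problems. *Proc. ICALP*.

Kara, A. D. and Yüksel, S. (2023). Approximations and learning for continuous state and action MDPs under average cost criteria. arXiv:2308.07591.

Littman, M. L., Cassandra, A. R., and Kaelbling, L. P. (1995). Learning policies for partially observable environments: scaling up. *Proc. ICML*.

Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39.

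Madani, O., Hanks, S., and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147.

Rosenberg, D., Solan, E., and Vieille, N. (2002). Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30.

Rote, G. (2024). Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198.

Saldi, N., Yüksel, S., and Linder, T. (2017). On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Mathematics of Operations Research*, 42.

Yu, H. and Bertsekas, D. P. (2004). Discretized approximations for POMDP with average cost. *Proc. UAI*. arXiv:1207.4154.

Yu, H. and Bertsekas, D. P. (2008). On near optimality of the set of finite-state controllers for average cost POMDP. *Mathematics of Operations Research*, 33.

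Zhou, R. and Hansen, E. A. (2001). An improved grid-based approximation algorithm for POMDPs. *Proc. IJCAI*.
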